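# The Oracle Complexity of Smooth Riemannian Implicit Differentiation via the Numerical Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—Implicit differentiation solves a Riemannian bilevel problem by differentiating a fixed-point equation. The convergence theorem of Fan et al. for this approach requires a contraction and leaves two error floors. We replace contraction by a condition on the Jacobian $J$ along one branch of fixed points: the numerical range of $I-J$ stays close to a compact convex set $\Omega$ in the open right half-plane. Given Lipschitz derivatives and a start near the branch, our method has no error floor and needs no curvature bound. For small $\epsilon$, it finds an $\epsilon$-stationary point with $O(\mathcal K(\Omega)L\Delta/\epsilon^2)$ evaluations and Jacobian-vector products. Here $L$ is the outer smoothness scale, $\Delta$ is the initial gap, and $\mathcal K(\Omega)$ is an explicit geometric quantity. For every such $\Omega$, we prove a matching lower bound against randomized algorithms. It holds in high dimension, when the coupling constant is at least the distance from $\Omega$ to the imaginary axis. With unit regularity constants, contractions with factor $q\ge3/4$ have complexity $\Theta((1-q)^{-4}\Delta/\epsilon^2)$, and other sets $\Omega$ give every exponent between $7/2$ and $4$.**

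***Index Terms*—Implicit differentiation, lower bounds, numerical range, Riemannian bilevel optimization.**

## I. Introduction

Riemannian bilevel optimization tunes parameters $\theta\in\mathbb R^d$ through the solution of an inner problem on a manifold $\mathcal M$. Fan et al. [1] encode the inner problem by an update vector field $f_\theta$ and a retraction $\Gamma$:

$$
\min_\theta\ \Phi(\theta):=\mathcal F(X^*(\theta),\theta)\quad\text{s.t.}\quad X^*(\theta)=\Gamma_{X^*(\theta)}\big(f_\theta(X^*(\theta))\big).\tag{1}
$$

The relevant fixed points are zeros of $f_\theta$. Suppose the update contracts with factor $q<1$. Theorem 3 of [1] states that $\Upsilon$ outer steps, with $K$ Neumann terms and inner accuracy $\delta$, give

$$
\frac1\Upsilon\sum_{\tau=1}^{\Upsilon}\|\nabla\Phi(\theta^\tau)\|^2\le O\!\left(\frac{L\Delta}{\Upsilon}\right)+O(q^{2K})+O(\delta^2).\tag{2}
$$

This guarantee has three limitations.

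1) The last two terms do not decrease with $\Upsilon$.
2) Global contraction is impossible on a compact manifold of positive dimension, such as a Stiefel or Grassmann manifold. The update is homotopic to the identity, so it is onto and cannot shrink the diameter.
3) Each outer step is charged about $(1-q)^{-1}\log(1/\epsilon)$ operations, whatever the structure of the update. The theorem does not say when this cost is necessary.

In this article, we determine the optimal cost from the numerical range of the linearized equation. We assume Lipschitz derivatives and a starting point near a branch of solutions, as specified in Section V-A. We make three contributions.

1) We give a linear solver that combines forward and reverse products. It reduces the error by a constant factor in $O(\mathcal K(\Omega))$ products, with $\mathcal K$ defined in (4).
2) We remove both floors from (2) at a cost of $O(\mathcal K(\Omega))$ per outer step. The result holds on any complete manifold, without contraction, convexity, or uniqueness of the inner solution.
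3) We prove that the total cost is optimal up to an absolute constant for every $\Omega$, at small $\epsilon$ and in the parameter range of Theorem 4. The lower bound covers randomized algorithms and uses high-dimensional Euclidean instances.

## II. Related Work

### A. Riemannian Optimization

Riemannian bilevel methods with a geodesically strongly convex inner loss are analyzed in [2], [3], [4], [5]. With condition number $\kappa$ and curvature constant $\zeta$, the Neumann method of Han et al. [2] uses $\tilde O(\kappa^5\zeta\epsilon^{-2})$ inner gradients and $\tilde O(\kappa^4\epsilon^{-2})$ Hessian-vector products. Such inner problems correspond to a real segment $\Omega$. There our bound is $O(\kappa^{7/2}\epsilon^{-2})$, after an initialization independent of $\epsilon$.

### B. Bilevel Optimization

Grazzi et al. study Euclidean contractions and obtain $\tilde O(\epsilon^{-2})$ complexity [6]. Warm starts for the inner and adjoint variables are known to remove error floors [7], [8], and we use them too. For Euclidean strongly convex inner losses, Chen, Ji, and Zhang [9] give an upper bound $\tilde O(\kappa^{7/2}\epsilon^{-2})$ and a deterministic lower bound of order $\kappa^{5/2}\epsilon^{-2}$. We know of no earlier matching bounds for (1) in terms of the numerical range.

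Our lower bound starts from the hard function of Carmon et al. [10]. It inserts linear chains between coordinates, as in [9], and stores the hard function in an inner variable, as in [11]. The treatment of randomized algorithms draws on [10] and on the block Krylov reduction of [12].

### C. Nonsymmetric Linear Systems

Polynomial methods have been tuned to enclosing ellipses [13], numerical ranges [14], and the spectra of games [15]. Preconditioning by the symmetric part goes back to Concus, Golub, and Widlund [16], and shifted symmetric parts appear in [17]. We combine these two devices with the accelerated mirror-prox method of Chen, Lan, and Ouyang [18]. Our addition is the choice of the shift and the proof that it is optimal for every $\Omega$.

## III. Background

### A. Linearized Equation

At a point $(X,\theta)$, write $f=f_\theta(X)$, $A=-\nabla_Xf$ (a covariant derivative), and $B=\partial_\theta f$. A star on an operator denotes its adjoint. At a zero of $f$, the Jacobian of the update in (1) is $J=I-A$. If $A$ is invertible there, the implicit function theorem gives

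$$
\frac{dX^*}{d\theta}=A^{-1}B,\qquad \nabla\Phi=\nabla_\theta\mathcal F+B^*v_*,\qquad A^*v_*=\nabla_X\mathcal F.\tag{3}
$$

One *oracle call* at $(X,\theta)$ returns $f$, $\mathcal F$, $\nabla\mathcal F$, and one product with each of $A,A^*,B,B^*$. A point is *$\epsilon$-stationary* if $\|\nabla\Phi\|\le\epsilon$.

### B. Numerical Range

The numerical range $W(A)$ is the set of values $x^*Ax$ over complex unit vectors $x$. It is convex, and for real $A$ it is symmetric about the real axis.

Throughout, $\Omega\subset\{\operatorname{Re}z>0\}$ is nonempty, compact, convex, and symmetric about the real axis. Let $\mu$ and $\ell$ be its smallest and largest real parts, so that $[\mu,\ell]\subset\Omega$. Define

$$
\sigma(s)=\max_{z\in\Omega}\frac{|\operatorname{Im}z|}{\operatorname{Re}z+s},\qquad
b_\Omega=\min_{\mu\le s\le\ell}\sigma(s)\sqrt{s\ell},\qquad
\mathcal K(\Omega)=\sqrt{\frac\ell\mu}+\frac{b_\Omega}{\mu}.\tag{4}
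$$

From now on, $s$ denotes a minimizer in (4).

Call $A$ *admissible* if every point of $W(A)$ is within $\mu/2$ of $\Omega$. Then $A^*$ is admissible and $\|A^{-1}\|\le2/\mu$. We measure residuals in the norm

$$
|r|_A=\big(\|u\|^2+\langle u,Au\rangle/s\big)^{1/2},\qquad u=A^{-1}r.\tag{5}
$$

This norm is used only in the analysis.

## IV. Method

### A. Implicit Differentiation With a Neumann Series

The method of [1] approximates $v_*$ by a polynomial in $A^*$. This restriction can be costly.

Consider $\Omega=\mu+\operatorname{conv}\{0,(1\pm i)/2\}$ for small $\mu$. The Neumann series needs order $\mu^{-1}$ terms to halve every error. Any polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on $\Omega$ has degree at least of order $\mu^{-2/3}$. This follows from the Bernstein–Walsh inequality $|p(0)|\le e^{g(0)\deg p}\max_\Omega|p|$, where $g$ is the Green function of the complement [19]. The exterior angle $3\pi/2$ gives $g(0)\asymp\mu^{2/3}$.

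In contrast, $\mathcal K(\Omega)\asymp\mu^{-1/2}$. To reach this cost, we use $A$ and $A^*$ together.

### B. A Solver With Forward and Reverse Products

Let $A_\pm=(A\pm A^*)/2$ and $P=A_++sI$. For admissible $A$, the spectrum of $P$ lies in $[s,3\ell]$. Chebyshev approximation gives a polynomial $p$ of degree $O(\sqrt{\ell/s})$ with $|1-xp(x)|\le1/2$ on this interval. Set

$$
Q=p(P),\qquad \nu=3\sigma(s)+\mu/s,
$$

and let $k$ be the least positive integer with

$$
36\,\frac s\mu\cdot\frac{3+k\nu}{k^2}\le\frac1{64}.\tag{6}
$$

The procedure $\mathrm{Solve}(A,r)$ starts from $x_1=y_1=0$. For $t=1,\dots,k$, with $\eta_t=2/(t+1)$ and $\gamma_t=t/(3+k\nu)$, it computes

$$
\begin{aligned}
m_t&=(1-\eta_t)x_t+\eta_ty_t,\\
w_t&=y_t-\gamma_tQ(A_+m_t+A_-y_t-r),\\
y_{t+1}&=y_t-\gamma_tQ(A_+m_t+A_-w_t-r),\\
x_{t+1}&=(1-\eta_t)x_t+\eta_tw_t.
\end{aligned}\tag{7}
$$

It returns $x_{k+1}$.

### C. Implementation

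We maintain a point $X$ and an adjoint vector $v\in T_X\mathcal M$. The adjoint residual and the estimated outer gradient are

$$
R=\nabla_X\mathcal F-A^*v,\qquad g=\nabla_\theta\mathcal F+B^*v.\tag{8}
$$

A *refresh* at $\theta$ is an inexact Newton step. It computes $\xi=\mathrm{Solve}(A,f)$ and $w=\mathrm{Solve}(A^*,R)$ at $(X,\theta)$. It then replaces $X$ by $\operatorname{Exp}_X\xi$, and replaces $v$ by the parallel transport of $v+w$ along that geodesic. The constants $\kappa,\mathcal S,L$ below are defined in Section V-A.

**Algorithm 1** Implicit Differentiation With Residual Tracking

**Input:** $X^0$, $\theta^1$, warm-up length $j\ge6$, outer length $\Upsilon$.

1. Set $X=X^0$, $v=0$, $e=2^{-15}/L$, and $\bar E_1=2^{2-j}\kappa\mathcal S$.
2. Refresh $j$ times at $\theta^1$.
3. For $\tau=1,\dots,\Upsilon$:
   - Compute $g_\tau$ from (8) at $(X,\theta^\tau)$.
   - Refresh once at $\theta^\tau$.
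   - Set $\theta^{\tau+1}=\theta^\tau-eg_\tau$ and $\bar E_{\tau+1}=\bar E_\tau/2+\|g_\tau\|/50$.
4. Return the $\theta^\tau$, $\tau\le\Upsilon$, that minimizes $\|g_\tau\|+\bar E_\tau$.

### D. Complexity

*1) Time:* By Theorem 2, an outer step costs $O(\mathcal K(\Omega))$ calls. Table I evaluates (4) for several sets and lists the totals from Corollary 1.

TABLE I. OPTIMAL ORDERS FOR UNIT REGULARITY CONSTANTS, $\mu\le1/4$, AND SMALL $\epsilon$. THE FIRST FOUR SETS HAVE $\mu\le\operatorname{Re}z\le1$.

| $\Omega$ | $\mathcal K(\Omega)$ | Calls divided by $\Delta/\epsilon^2$ |
|---|---|---|
| $\operatorname{Im}z=0$ | $\mu^{-1/2}$ | $\mu^{-7/2}$ |
| $\lvert\operatorname{Im}z\rvert\le t\operatorname{Re}z$ | $(1+t)\mu^{-1/2}$ | $(1+t)\mu^{-7/2}$ |
| $\lvert\operatorname{Im}z\rvert\le t$ | $\mu^{-1/2}+t\mu^{-1}$ | $\mu^{-7/2}+t\mu^{-4}$ |
| $\lvert\operatorname{Im}z\rvert\le(\operatorname{Re}z)^\gamma$, $\frac12\le\gamma\le1$ | $\mu^{\gamma-3/2}$ | $\mu^{\gamma-9/2}$ |
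| $\lvert1-z\rvert\le1-\mu$ | $\mu^{-1}$ | $\mu^{-4}$ |

*2) Memory:* The operator $Q$ is applied by a three-term recurrence. The method therefore stores a constant number of vectors, as in [1].

## V. Theoretical Analysis

### A. Assumptions

*Assumption 1:* The manifold $\mathcal M$ is complete and connected, and $f,\mathcal F$ are $C^1$. There are positive constants $\alpha,\mathcal S,\rho,\mathcal I$ such that:

- $\|B\|\le\alpha$ and $\|\nabla\mathcal F\|\le\mathcal S$.
- Along any geodesic of length $t$ in $\mathcal M\times\mathbb R^d$, after parallel transport, $A$ and $B$ each change by at most $\rho t$, and $\nabla\mathcal F$ changes by at most $\mathcal It$.

*Assumption 2:* There is a continuous branch $X^*:\mathbb R^d\to\mathcal M$ of zeros of $f_\theta$. Along it, every point of $W(A)$ is within $\mu/4$ of $\Omega$. Also, $\Phi(\theta^1)-\inf\Phi\le\Delta$ for some $\Delta>0$.

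Set

$$
\kappa=1+\alpha/\mu,\qquad \Lambda=\mathcal I+\rho\mathcal S/\mu,\qquad L=\kappa^2\Lambda.\tag{9}
$$

*Assumption 3:* The start satisfies $\operatorname{dist}(X^0,X^*(\theta^1))\le\mu/(4\rho)$ and $\|f_{\theta^1}(X^0)\|\le\mu\mathcal S/(3600\Lambda)$.

*Discussion:* Assumption 1 is an intrinsic, joint form of the Lipschitz conditions in [1]. A contraction with factor $q$ satisfies the range condition with $\Omega=\{|1-z|\le q\}$. In that case, iterating the update achieves Assumption 3 at a cost independent of $\epsilon$. The range condition concerns only one branch, so it allows other solutions and compact manifolds.

### B. Approximation Error Analysis

The first result bounds the gradient error by two residuals. Define

$$
E=100\kappa\Lambda\,|f|_A+\kappa\mu\,|R|_{A^*}.\tag{10}
$$

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\delta=\operatorname{dist}(X,X^*(\theta))\le\mu/(4\rho)$. Then $A$ is admissible at $(X,\theta)$, and for every $v\in T_X\mathcal M$,

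$$
\delta\le2|f|_A,\qquad\|g-\nabla\Phi(\theta)\|\le E.
$$

The second result gives the cost of reducing either residual.

*Theorem 2:* For admissible $A$, the vector $x=\mathrm{Solve}(A,r)$ satisfies $|r-Ax|_A\le|r|_A/8$. It is computed with $O(\mathcal K(\Omega))$ products with $A$ and $A^*$.

Appendices A and B contain the proofs.

### C. Convergence Analysis

*Lemma 1:* Under Assumptions 1 and 2, $\|\nabla\Phi\|\le2\kappa\mathcal S$, and $\nabla\Phi$ is $8L$-Lipschitz.

*Theorem 3:* Under Assumptions 1–3, Algorithm 1 satisfies

$$
\frac1\Upsilon\sum_{\tau=1}^{\Upsilon}\|\nabla\Phi(\theta^\tau)\|^2\le\frac{10^5L\Delta+10\bar E_1^2}{\Upsilon}.\tag{11}
$$

With $j=6+\lceil\log_2(1+\kappa\mathcal S/\sqrt{L\Delta})\rceil$ and a suitable $\Upsilon$, it returns an $\epsilon$-stationary point after

$$
O\!\left(\mathcal K(\Omega)\left[\frac{L\Delta}{\epsilon^2}+\log\!\Big(2+\frac{\kappa\mathcal S}{\sqrt{L\Delta}}\Big)\right]\right)\tag{12}
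$$

oracle calls. The hidden constant is absolute.

Lemma 1 is proved in Appendix A and Theorem 3 in Appendix C.

### D. Optimality Analysis

*Theorem 4:* There is an absolute constant $c>0$ with the following property. Fix $\Omega$ and positive $\alpha,\mathcal S,\rho,\mathcal I,\Delta$ with $\alpha\ge\mu$. Let

$$
0<\epsilon\le c\min\Big\{\sqrt{L\Delta},\ \kappa^2\mathcal S^2/\sqrt{L\Delta}\Big\}.\tag{13}
$$

In sufficiently high dimension, every randomized algorithm making at most $c\,\mathcal K(\Omega)L\Delta/\epsilon^2$ calls fails on some Euclidean instance of Assumptions 1–3: with probability at least $3/4$, its output is not $\epsilon$-stationary.

*Corollary 1:* For $\alpha\ge\mu$ and sufficiently small $\epsilon$, the worst-case complexity under Assumptions 1–3, over all dimensions, is $\Theta(\mathcal K(\Omega)L\Delta/\epsilon^2)$. For the subclass of global contractions with factor $q\ge3/4$ and $\alpha=\mathcal S=\rho=\mathcal I=1$, it is $\Theta((1-q)^{-4}\Delta/\epsilon^2)$.

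Both results are proved in Appendix D.

### E. Discussions

*Geometry.* The lower bound comes from an ellipse that fits inside a small neighborhood of $\Omega$. Thus, when both products are available, an inscribed ellipse determines the cost. Classical Chebyshev iteration is tuned to an enclosing one.

*The smoothness constant.* We use (9) because the constant in Lemma 1 of [1] misses the motion of $X^*(\theta)$. For $\Gamma_X(Y)=X+Y$, $f_\theta(X)=\theta-\mu X$, and $\mathcal F=\sin X$, that constant is zero, although $\Phi(\theta)=\sin(\theta/\mu)$.

*Scope.* The lower bound uses the tolerance $\mu/4$ in Assumption 2. Even when $\Omega$ is a segment, the hard field is not a gradient field, so Theorem 4 does not close the gap in [9] for strongly convex losses. The algorithm needs $\Omega$, the regularity constants, exponential maps, and parallel transport. Its numerical constants have not been optimized.

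## VI. Conclusion

Under Assumptions 1–3, implicit differentiation converges without an error floor, a contraction hypothesis, or a curvature bound. Each outer step costs $O(\mathcal K(\Omega))$ calls, and the total is optimal in the setting of Corollary 1. We leave open adaptation to an unknown $\Omega$, general retractions, and empirical evaluation.

## Appendix A: Proofs of Theorem 1 and Lemma 1

Auxiliary symbols are local to each appendix. Tangent spaces along a specified geodesic are identified by parallel transport. Integrating the Lipschitz bound on $A$ gives

$$
\|f_\theta(\operatorname{Exp}_X\xi)-f+A\xi\|\le\rho\|\xi\|^2/2.\tag{14}
$$

Let $(X,\theta')$ be at distance $t$ from $(X^*(\theta),\theta)$, and suppose $A$ is admissible there. Transport $v_*$ to this point along a minimizing geodesic, obtaining $\bar v$. Since $\|\bar v\|\le2\mathcal S/\mu$, Assumption 1 and (3) give

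$$
\|\nabla_X\mathcal F-A^*\bar v\|\le2\Lambda t,\qquad
\|\nabla_\theta\mathcal F+B^*\bar v-\nabla\Phi(\theta)\|\le2\Lambda t.
$$

Moreover, $A^*(v-\bar v)=(\nabla_X\mathcal F-A^*\bar v)-R$. Hence

$$
\|g-\nabla\Phi(\theta)\|\le4\kappa\Lambda t+\alpha\|(A^*)^{-1}R\|.\tag{15}
$$

*Proof of Theorem 1.* The operator $A$ differs from its value on the branch by at most $\rho\delta\le\mu/4$, so it is admissible. Apply (14) with $\operatorname{Exp}_X\xi=X^*(\theta)$ and $\|\xi\|=\delta$:

$$
\delta\le\|A^{-1}f\|+\rho\delta^2/\mu\le|f|_A+\delta/4.
$$

Thus $\delta\le2|f|_A$. Now use (15) with $t=\delta$ and $\alpha\le\kappa\mu$. ∎

*Proof of Lemma 1.* By (3), $\|\nabla\Phi\|\le2\kappa\mathcal S$, and $\theta\mapsto(X^*(\theta),\theta)$ is $2\kappa$-Lipschitz. Apply (15) at $(X^*(\theta'),\theta')$ with the exact adjoint vector. Then $R=0$, $g=\nabla\Phi(\theta')$, and $t\le2\kappa\|\theta-\theta'\|$. ∎

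## Appendix B: Proof of Theorem 2

Let $x$ be a complex unit vector and $z=x^*Ax$. Admissibility and $s\ge\mu$ give

$$
|x^*A_-x|\le\sigma(s)(\operatorname{Re}z+s+\mu/2)+\mu/2\le\tfrac\nu2\,x^*Px.
$$

We also have $\frac{\mu}{3s}P\preceq A_+\preceq P$ and $\frac12Q^{-1}\preceq P\preceq\frac32Q^{-1}$. Therefore the symmetric operator $H=Q^{1/2}A_+Q^{1/2}$ and the skew operator $N=Q^{1/2}A_-Q^{1/2}$ satisfy

$$
\tfrac{\mu}{6s}I\preceq H\preceq\tfrac32I,\qquad\|N\|\le\nu.
$$

Replace each vector $u$ in (7) by $Q^{-1/2}(u-A^{-1}r)$, keeping its name. The middle two lines become

$$
w_t=y_t-\gamma_t(Hm_t+Ny_t),\qquad y_{t+1}=y_t-\gamma_t(Hm_t+Nw_t).
$$

The next estimate specializes the argument of [18]. Put $G(x)=\langle x,Hx\rangle/2$. Convexity and $x_{t+1}-m_t=\eta_t(w_t-y_t)$ give

$$
G(x_{t+1})\le(1-\eta_t)G(x_t)+\eta_t\langle Hm_t,w_t\rangle+\tfrac34\eta_t^2\|w_t-y_t\|^2.
$$

Because $\langle Nw_t,w_t\rangle=0$,

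$$
2\gamma_t\langle Hm_t,w_t\rangle=\|y_t\|^2-\|y_{t+1}\|^2+\|w_t-y_{t+1}\|^2-\|w_t-y_t\|^2.
$$

Here $\|w_t-y_{t+1}\|\le\gamma_t\nu\|w_t-y_t\|$. The step sizes satisfy $\gamma_t^2\nu^2+\frac32\eta_t\gamma_t\le1$, so the total coefficient of $\|w_t-y_t\|^2$ is nonpositive. Multiplying by $t(t+1)$ yields

$$
t(t+1)G(x_{t+1})\le(t-1)t\,G(x_t)+(3+k\nu)\big(\|y_t\|^2-\|y_{t+1}\|^2\big).
$$

Summation gives $\|x_{k+1}\|^2\le12(s/\mu)(3+k\nu)k^{-2}\|y_1\|^2$.

In the original variables, $s|r-Ax|_A^2$ is the squared $P$-norm of $x-A^{-1}r$. Passing from the $Q^{-1}$-norm to the $P$-norm multiplies the squared error ratio by at most $3$. The error bound now follows from (6).

Finally, $k=O(\sqrt{s/\mu}+\sigma(s)s/\mu)$, and each iteration uses $O(\sqrt{\ell/s})$ products. The total is $O(\mathcal K(\Omega))$. ∎

## Appendix C: Proof of Theorem 3

For admissible $A,A'$ with $\|A-A'\|\le\mu/4$, we have

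$$
\|A^{-1}r\|\le|r|_A\le3\|r\|/\mu,\qquad |r|_{A'}\le2|r|_A.\tag{16}
$$

The first two bounds follow from (5), $\|A^{-1}\|\le2/\mu$, and $s\ge\mu$. For the last, put $u=A^{-1}r$. Then

$$
|r|_{A'}\le|A'u|_{A'}+|(A-A')u|_{A'}\le\big(\sqrt{5/4}+3/4\big)|r|_A.
$$

*Lemma 2:* Let $a=|f|_A$. Suppose $\operatorname{dist}(X,X^*(\theta))\le\mu/(4\rho)$ and $a\le\mathcal S/(1200\Lambda)$. Refresh at $\theta$, and then move $\theta$ by a distance $h\le\kappa\mathcal S/(10L)$. The new state satisfies the same distance bound, and

$$
a^+\le0.26a+6\kappa h,\qquad E^+\le E/2+612Lh.
$$

*Proof.* We have $\rho a/\mu\le1/1200$ and $2\kappa\rho h/\mu\le1/5$. Theorem 2 gives $\|\xi\|\le2a$. By Theorem 1,

$$
\operatorname{dist}(X^+,X^*(\theta^+))\le4a+2\kappa h\le\mu/(4\rho).
$$

The joint step has length $t\le2a+h\le\mu/(4\rho)$. Thus (16) applies to the old and new operators.

By (14), the new field differs from $f-A\xi$ by at most $2\rho a^2+\alpha h$. Consequently,

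$$
a^+\le2\Big[\frac a8+\frac3\mu(2\rho a^2+\alpha h)\Big]\le0.26a+6\kappa h.
$$

Let $b=|R|_{A^*}$. Since $A^*(v+w)=\nabla_X\mathcal F-(R-A^*w)$, we have $\|v+w\|\le2\mathcal S/\mu+b/8$. The new adjoint residual therefore differs from $R-A^*w$ by at most

$$
(\mathcal I+\rho\|v+w\|)t\le2\Lambda t+\mu b/32.
$$

Theorem 2 and (16) give $b^+\le b/2+12\Lambda(2a+h)/\mu$. Substituting both estimates into (10) proves the lemma. ∎

*Warm-up.* Assumption 3, $v=0$, and (16) give $a\le\mathcal S/(1200\Lambda)$ and $E\le4\kappa\mathcal S$ initially. With $h=0$, Lemma 2 preserves its hypotheses and halves $E$. Hence $E_1\le\bar E_1\le\kappa\mathcal S/12$.

*Outer steps.* We show by induction that the distance bound and $E_\tau\le\bar E_\tau\le\kappa\mathcal S/12$ persist. These bounds imply $a\le\mathcal S/(1200\Lambda)$ and $\|g_\tau\|\le25\kappa\mathcal S/12$. Lemma 2 therefore applies with $h=e\|g_\tau\|$. Since $612Le\le1/50$,

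$$
E_{\tau+1}\le\bar E_\tau/2+\|g_\tau\|/50=\bar E_{\tau+1}\le\kappa\mathcal S/12.
$$

*Summation.* Put $U^2=\sum_{\tau\le\Upsilon}\|\nabla\Phi(\theta^\tau)\|^2$ and $V^2=\sum_{\tau\le\Upsilon}\bar E_\tau^2$. Theorem 1 gives $\bar E_{\tau+1}\le0.52\bar E_\tau+0.02\|\nabla\Phi(\theta^\tau)\|$. Thus $V\le\bar E_1+0.52V+0.02U$, and

$$
V^2\le9\bar E_1^2+U^2/288.
$$

Lemma 1 and $8Le\le1$ give

$$
\Phi(\theta^{\tau+1})\le\Phi(\theta^\tau)-\tfrac e2\|\nabla\Phi(\theta^\tau)\|^2+\tfrac e2\bar E_\tau^2.
$$

Hence $U^2\le2\Delta/e+V^2$. Together these yield $U^2\le3\Delta/e+10\bar E_1^2$, which proves (11).

Finally, $\|\nabla\Phi(\theta^\tau)\|\le\|g_\tau\|+\bar E_\tau\le\|\nabla\Phi(\theta^\tau)\|+2\bar E_\tau$. The returned point therefore has gradient norm at most $(U+2V)/\sqrt\Upsilon$. The stated $j$ makes $\bar E_1^2\le L\Delta$, so this norm is $O(\sqrt{L\Delta/\Upsilon})$. Counting $j+\Upsilon$ refreshes gives (12). ∎

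## Appendix D: Proofs of Theorem 4 and Corollary 1

We build a linear system that delays information by order $\mathcal K(\Omega)$ calls. We then place one copy between each pair of successive coordinates of a hard function. All constants $C,C_i$ are absolute.

### A. A Linear System With a Long Delay

Let $Z$ be the $n_0\times n_0$ shift, $(Zx)_j=x_{j-1}$. For $a\ge\mu/32$ and $b\ge0$, set

$$
A_0=(\mu+2a)I-(a+b)Z-(a-b)Z^\top.\tag{17}
$$

*Lemma 3:* There are integers $n_0$ and $k\ge\max\{1,\frac12\sqrt{a/\mu},\frac{b}{2\mu}\}$, and vectors $\beta,y,p,p'\in\mathbb R^{n_0}$, such that

$$
A_0y=\mu\beta,\quad\|\beta\|\le1,\quad\langle p,y\rangle=\langle p',y\rangle=1,\quad\|p\|,\|p'\|\le C_1.
$$

The vectors $\beta,p$ are supported on the first $2k$ coordinates, and $p'$ vanishes on the first $3k$. Moreover, $1/C_1\le\|y\|\le1$.

*Proof.* Choose $r\in(0,1)$ with $\mu r=a(1-r)^2+b(1-r^2)$, and let $k=\lfloor1/(1-r)\rfloor$. Since $1-r\le1/k\le2(1-r)$,

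$$
a/k^2\le4\mu,\qquad b/k\le2\mu.
$$

The bound $a\ge\mu/32$ gives $r\ge1/34$. If $r<1/2$, then $k=1$. Otherwise $r^k\ge1/4$. In both cases, $r^k\ge1/34$.

Put $r'=r(a-b)/(a+b)$ and $u_j=r^j-r^{n_0+1}(r')^{n_0+1-j}$, with $0^0=1$. Then $u_{n_0+1}=0$, and

$$
(\mu+2a)u_j=(a+b)u_{j-1}+(a-b)u_{j+1}\qquad(1\le j\le n_0).
$$

Let $\chi_j=1-(1-j/k)_+^2$ and $\hat y_j=\chi_ju_j$. As $\chi_0=0$,

$$
(A_0\hat y)_j=(a+b)(\chi_j-\chi_{j-1})u_{j-1}-(a-b)(\chi_{j+1}-\chi_j)u_{j+1}.
$$

This vanishes for $j>k$. The first and second differences of $\chi$ are bounded by $2/k$ and $2/k^2$. As $n_0\to\infty$, we have $u_j\to r^j$ for each fixed $j$. Each displayed entry thus tends to a limit of size at most $6a/k^2+4b/k\le32\mu$.

Take $n_0\ge4k$ so large that these entries have size at most $33\mu$ and $u_j\ge34^{-4}/2$ for $j\le4k$. Set $y=\hat y/(33\sqrt k)$ and $\beta=A_0y/\mu$. The restrictions of $y$ to $(k,2k]$ and $(3k,4k]$ have norms bounded below by an absolute constant. Divide each by its squared norm to obtain $p$ and $p'$.

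The bounds on $\|y\|$ follow from $\langle p,y\rangle=1$ and $A_0+A_0^\top\succeq2\mu I$. ∎

*Lemma 4:* For $a=\ell/32$ and $b=b_\Omega/64$, every point of $W(A_0)$ is within $\mu/8$ of $\Omega$, and $k\ge\mathcal K(\Omega)/140$.

*Proof.* The bound on $k$ follows from Lemma 3. A point of $W(A_0)$ has the form

$$
\mu+2a(1-\operatorname{Re}\omega)-2ib\operatorname{Im}\omega,\qquad|\omega|\le1.
$$

Write it as $\mu+\xi+i\upsilon$. Then $0\le\xi\le\ell/8$ and $|\upsilon|\le2b\sqrt{\xi/a}=\frac{b_\Omega}{16}\sqrt{8\xi/\ell}$.

Let $s'=\max\{\mu,8\xi\}\in[\mu,\ell]$. Choose $z\in\Omega$ with $\operatorname{Im}z=\sigma(s')(\operatorname{Re}z+s')$. By convexity, $\Omega$ contains

$$
z_0=\mu+\frac{s'}{8(\operatorname{Re}z+s')}(z-\mu).
$$

This point satisfies

$$
\operatorname{Re}z_0\le\mu+\xi+\mu/8,\qquad
\operatorname{Im}z_0=\frac{\sigma(s')s'}8\ge\frac{b_\Omega}8\sqrt{s'/\ell}\ge2|\upsilon|.
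$$

For $0\le t\le1/2$, the point $z_t=(1-t)z_0+t\ell$ lies in $\Omega$ and has imaginary part at least $|\upsilon|$. Also, $\operatorname{Re}z_{1/2}\ge(\mu+\ell)/2\ge\mu+\xi-\mu/8$. Some $z_t$ therefore has real part within $\mu/8$ of $\mu+\xi$. Symmetry and convexity give $\operatorname{Re}z_t+i\upsilon\in\Omega$. ∎

### B. A Long Chain With a Small Gradient

The standard hard function of length $N^2$ has gradients as large as order $N$. Using it would restrict Theorem 4 to small gaps $\Delta$. A two-level construction reduces this to order $\sqrt N$.

*Lemma 5:* For $N\ge2$ and $M=N^2$, there is a smooth $H:\mathbb R^M\to\mathbb R$ such that:

1) $|H|\le C_0N^2$, $\|\nabla H\|\le C_0\sqrt N$, $\|\nabla H\|_\infty\le C_0$, and $\|\nabla^2H\|\le C_0$.
2) If $|x_j|<1/2$ for all $j\ge i$, then $\partial_jH(x)=0$ for all $j>i$.
3) If $|x_M|<1$, then some $i$ has $|x_i|\le2N$ and $\partial_iH(x)\le-1$.

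*Proof.* The function of [10] on $\mathbb R^N$ is

$$
G(x)=\sum_{i=1}^N\big[\Psi(-x_{i-1})\Xi(-x_i)-\Psi(x_{i-1})\Xi(x_i)\big],\qquad x_0=1.
$$

Here $\Xi(t)=\int_{-\infty}^t\exp((1-u^2)/2)\,du$. The function $\Psi(t)$ equals $\exp(1-(2t-1)^{-2})$ for $t>1/2$ and is zero otherwise. We use the following facts [10], [20, Lemma 2]:

- $|G|\le12N$, $-23\le\partial_iG\le0$, and $\|\nabla^2G\|\le152$.
- $G$ has property 2).
- $\partial_iG(x)<-1$ at the first index $i$ with $|x_i|<1$.

Fix three smooth functions:

- $\omega$ is odd, vanishes on $[-\frac12,\frac12]$, has $0\le\omega'\le1$, and has $\omega'=1$ outside $(-1,1)$.
- $\psi_0$ takes values in $[0,1]$, equals $1$ for $|t|\le\frac14$, and vanishes for $|t|\ge\frac12$.
- $\psi_1$ takes values in $[0,1]$, vanishes for $|t|\le\frac12$, and equals $1$ for $|t|\ge1$.

Split $x$ into consecutive blocks $x^1,\dots,x^N\in\mathbb R^N$. With $C'=1+12\max_i\|\psi_i'\|_\infty$, define

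$$
u_j=\frac{\omega(x^j_N)}N,\qquad\chi_j(u)=\psi_0(u_j)\prod_{i<j}\psi_1(u_i),\qquad
H(x)=C'N\,G(u)+\sum_{j=1}^N\chi_j(u)G(x^j).
$$

At any point, all but at most one $\chi_j$ vanish together with their derivatives. The possible exception is the first $j$ with $|u_j|\le1/2$.

*Property 1).* The value bound is immediate. The first and second partial derivatives of $\chi_j$ are $O(1)$, so $\|\nabla\chi_j\|=O(\sqrt N)$ and $\|\nabla^2\chi_j\|=O(N)$. The first two derivatives of $u_j$ are $O(1/N)$. Hence every partial derivative of $H$ is $O(1)$, and at most $2N$ of them are nonzero.

The Hessian of the first term of $H$ has norm $O(N)\cdot O(N^{-2}+N^{-1})=O(1)$. By the product rule, the Hessian of the sum has norm at most

$$
152+O(N^{-1/2})\,O(\sqrt N)+O(N)\,O(N^{-1})=O(1).
$$

*Property 2).* Suppose position $i$ lies in block $j$. Then $u_j,u_{j+1},\dots$ vanish locally, and so do $\chi_{j+1},\chi_{j+2},\dots$. Coordinates after $i$ enter only through $G(x^j)$, which has property 2).

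*Property 3).* Let $j$ be the first index with $|u_j|<1$. If $|x^j_N|\ge1$, then $|x_N^j|\le N+1$, and the partial derivative in $x^j_N$ is at most $-C'+12\max_i\|\psi_i'\|_\infty=-1$.

If $|x_N^j|<1$, then $|u_j|\le1/4$. Thus $\chi_j=1$, and every $\chi_i$ has zero derivative in $u_j$. At the first $i$ with $|x_i^j|<1$, the partial derivative of $H$ is at most $\partial_iG(x^j)<-1$. ∎

### C. The Instance

Take $A_0$ from Lemma 4. Let $n>M$, and write $Y_i$ for the columns of $Y\in\mathbb R^{n_0\times n}$, with the Frobenius norm. Fix a smooth, compactly supported $\zeta$ with $|\zeta|\le1/4$ and $\zeta(t)=t$ on $[-\frac18,\frac18]$. Define

$$
\tilde x_i(Y)=\zeta(\langle p,Y_i\rangle)+\langle p',Y_i\rangle-\zeta(\langle p',Y_i\rangle),\qquad i\le M.
$$

For $Y=yx^\top$, we have $\tilde x_i(Y)=x_i$.

For $D\ge1$, let $\Pi(Y)=\psi_0(\|Y\|/(4D))\,Y$. This map is the identity for $\|Y\|\le D$ and has norm at most $2D$. Its first two derivatives are $O(1)$ and $O(1/D)$. By Lemma 5, $H\circ\tilde x\circ\Pi$ has gradient norm at most $C\sqrt N$, uniformly in $D$. Set $C_3=2(C+C_1)$, $D=4C_3N^{3/2}$, and

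$$
\tilde H(Y)=H(\tilde x(\Pi(Y)))+C_3\sqrt N\Big(\sqrt{D^2+\|Y\|^2}-D\Big).
$$

Lemma 5 gives $\|\nabla\tilde H\|\le C_2\sqrt N$ and $\|\nabla^2\tilde H\|\le C_2$. The terms involving $\zeta''$ are controlled by $\|\nabla H\|_\infty$.

Let $\varphi(x)=\tilde H(yx^\top)$ for $x\in\mathbb R^n$. Then $\varphi(0)-\inf\varphi\le2C_0N^2$. We claim that

$$
\|\nabla\varphi(x)\|\ge\tfrac12\quad\text{if }\|y\|\|x\|\ge D\text{ or }|x_M|<1.\tag{18}
$$

If $\|y\|\|x\|\ge D$, the radial derivative is at least $\|y\|(C_3/\sqrt2-C)\sqrt N\ge1$. Otherwise $\Pi$ is locally the identity, and we take the coordinate from property 3). The second term of $\tilde H$ changes that partial derivative by at most $2C_3N^{3/2}/D=1/2$. This proves (18).

The inner variable is $X=(z,Y)\in\mathbb R\times\mathbb R^{n_0\times n}$, and $\theta\in\mathbb R^n$. Put

$$
\Lambda'=\mathcal I+\frac{\rho\mathcal S}{2\mu},\qquad\lambda=\frac{4C_2\mu\epsilon}{\alpha\Lambda'},\qquad h(Y)=\frac{\lambda^2}{C_2}\big(\tilde H(Y/\lambda)-\tilde H(0)\big),
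$$

and define

$$
f_\theta(z,Y)=\big(-\mu z+\rho h(Y),\ -A_0Y+\alpha\beta\theta^\top\big),\qquad\mathcal F=\tfrac{\mathcal S}2z+\mathcal Ih(Y).\tag{19}
$$

The unique zero has $Y^*=(\alpha/\mu)y\theta^\top$ and $z^*=\rho h(Y^*)/\mu$. Thus

$$
\Phi(\theta)=\frac{\Lambda'\lambda^2}{C_2}\big(\varphi(x)-\varphi(0)\big),\qquad x=\frac{\alpha\theta}{\mu\lambda}.
$$

Whenever (18) applies, $\|\nabla\Phi(\theta)\|\ge2\epsilon$.

We now verify the assumptions. Since $\alpha/\mu\ge\kappa/2$ and $\Lambda'\ge\Lambda/2$, the initial gap is $O(N^2\epsilon^2/L)$. It is at most $\Delta$ for $N=\lfloor c'\sqrt{L\Delta}/\epsilon\rfloor$, with a small absolute $c'$. For small enough $c$, condition (13) gives $N\ge2$ and

$$
\Lambda'\|\nabla h\|\le\Lambda'\lambda\sqrt N\le8C_2\epsilon\sqrt N/\kappa\le\mathcal S/16.
$$

Consequently, $\|\nabla\mathcal F\|\le\mathcal S$ and $\rho\|\nabla h\|\le\mu/8$. Together with $\|\nabla^2h\|\le1$ and $\|\beta\|\le1$, this proves Assumption 1.

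Everywhere, $A$ differs from $\operatorname{diag}(\mu,A_0,\dots,A_0)$ by at most $\mu/8$. Lemma 4 then gives Assumption 2. Finally, $X^0=0$ is the exact solution at $\theta^1=0$, so Assumption 3 holds.

### D. Information Available to an Algorithm

Rotate the inner and outer spaces by independent Haar orthogonal maps. This preserves the assumptions. Fix the random bits of the algorithm, and treat its output as a final query.

We reveal each rotation only on the span of the vectors queried or returned so far. Conditionally, it remains Haar between the orthogonal complements. In the coordinates of (19), the new component of a query vector therefore has a uniform direction in the unexplored complement. We generate that direction by projecting a fresh standard Gaussian vector. Each query vector then lies in the explored span enlarged by one Gaussian vector.

Suppose there are fewer than $(M-1)k$ calls. They require $O(Mk)$ Gaussian vectors, which we draw in advance. Let $\mathcal R\subset\mathbb R^n$ be spanned by the outer Gaussian vectors and by the rows of the $Y$-parts of the inner ones. This is a uniformly random subspace whose dimension is bounded independently of $n$.

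Set $\eta=1/(40C_1D)$. For large $n$, with probability at least $3/4$,

$$
\|(r_1,\dots,r_M)\|\le\eta\|r\|\qquad\text{for all }r\in\mathcal R.\tag{20}
$$

Assume (20). Let $\mathcal G$ consist of all $(z,Y,\theta)$ for which $\theta$ and every row of $Y$ lie in $\mathcal R$.

For $t=(i-1)k+j$, with $1\le i\le M$ and $0\le j<k$, let $\mathcal V_t$ be the coordinate subspace spanned by:

- the $z$-axis and the coordinates $\theta_1,\dots,\theta_i$;
- all entries of $Y_1,\dots,Y_{i-1}$;
- the first $2k+j$ entries of $Y_i$.

If $Y=V+U$ with $V\in\mathcal V_t$ and $U\in\mathcal G$, then $Y$ and $U$ agree beyond column $M$. Hence (20) gives

$$
\|(U_1,\dots,U_M)\|\le2\eta\|Y\|.\tag{21}
$$

The same estimate holds for outer vectors.

We claim that a call whose vectors lie in $\mathcal V_t+\mathcal G$ returns vectors in $\mathcal V_{t+1}+\mathcal G$. The linear parts of (19) and their adjoints preserve $\mathcal G$. They map $\mathcal V_t$ into $\mathcal V_{t+1}$, because $A_0$ is tridiagonal and $\beta$ is supported on the first $2k$ entries. The nonlinear parts contribute only multiples of the $z$-axis and of $\nabla h(Y)$.

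It remains to locate $\nabla h(Y)$. The matrix $Y'=\Pi(Y/\lambda)$ is a multiple of $Y$ with norm at most $2D$. For $i\le l\le M$, the functional $Y\mapsto\langle p',Y_l\rangle$ vanishes on $\mathcal V_t$. By (21),

$$
|\langle p',Y'_l\rangle|\le4C_1\eta D<1/8.
$$

Thus $\tilde x_l=\zeta(\langle p,Y'_l\rangle)$ locally, and $|\tilde x_l|\le1/4$, for all these $l$. By property 2), only $\tilde x_1,\dots,\tilde x_i$ contribute to the gradient, and their gradients lie in $\mathcal V_t$. The map $\Pi$ and the radial term add only multiples of $Y$. Therefore $\nabla h(Y)\in\mathcal V_t+\mathcal G$, which proves the claim.

By induction, the output lies in $\mathcal V_t+\mathcal G$ for some $t<(M-1)k$. Its $\mathcal V_t$-part has $\theta_M=0$. For the rescaled output $x$, either $\|y\|\|x\|\ge D$, or (21) gives $|x_M|\le2\eta C_1D<1$. By (18), the output is not $\epsilon$-stationary.

Averaging over the random bits gives a fixed pair of rotations on which the algorithm fails with probability at least $3/4$. Since $(M-1)k$ is at least an absolute multiple of $\mathcal K(\Omega)L\Delta/\epsilon^2$, Theorem 4 follows. ∎

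### E. Proof of Corollary 1

The first assertion follows from Theorems 3 and 4, since the logarithm in (12) is independent of $\epsilon$.

For contractions, the disc $\{|1-z|\le q\}$ has $\mathcal K=O((1-q)^{-1})$, as is seen by evaluating (4) at the shift $\ell$. Also, $L=\Theta((1-q)^{-3})$. This gives the upper bound.

For the lower bound, repeat the construction with $\mu=2(1-q)$ and $a=b=(1-\mu)/2$ in (17). Then $A_0=I-(1-\mu)Z$ and $k=\lfloor1/\mu\rfloor$. The Jacobian of $X\mapsto X+f_\theta(X)$ has norm at most $1-\mu+\mu/8\le q$ everywhere. The instance is therefore a global contraction, and it requires order $(1-q)^{-4}\Delta/\epsilon^2$ calls. ∎
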